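\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Mub}{Mub}

\begin{document}

\title{Individually Quasi-Leontief Functions of Symmetric Matrices: Linear Matrix Inequalities and Efficient Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

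\textbf{Abstract:} A function of several ordered variables is regular individually quasi-Leontief when each non empty upper level set of each partial function consists of the points above a smallest one. We study these functions when the variables are real symmetric matrices with the Loewner order. Two variables are called coupled if, as one of them varies, the least amount of the other needed to reach a given level takes two incomparable values. If the graph of coupled variables is connected at a single point of an upper level set, then the whole set is given by a linear matrix inequality $H+\sum_i V_i^\top x_iV_i\geqslant 0$ in which each variable occurs once. No continuity, convexity or injectivity is assumed, and connectedness cannot be dropped. We deduce a description of the efficient points and a classification of all Galois connections for the Loewner order.

\section{Introduction}

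Let $X_1,\dots,X_n$ be partially ordered sets and let $\Lambda$ be totally ordered. Following Briec, Liang and Horvath \cite{blh}, a function $u:\prod_iX_i\to\Lambda$ is regular individually quasi-Leontief if, once a level $\lambda$ and all the variables other than $x_i$ are given, the inequality $u(x)\geqslant\lambda$ either has no solution or is equivalent to $x_i\geqslant u[x_{-i}]^\sharp(\lambda)$ for some element $u[x_{-i}]^\sharp(\lambda)$ of $X_i$. It is pointed out in \cite{blh} that the theory needs no lattice structure, and also that this class of functions is too wide for its efficient points to be described as they are for $n=1$.

We ask what the class becomes when the factors are as far as possible from being lattices. The natural test is the Loewner order, by which covariance and information matrices are compared. By Kadison's theorem \cite{kad}, two symmetric matrices have a greatest lower bound only if they are comparable.

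\medskip\noindent
The class turns out to be rigid. The other variables being fixed, two variables either interact through a pair of quasi-Leontief functions, that is through totally ordered aggregates, or they are what we call coupled. If the couplings at one point of $U=\{x:u(x)\geqslant\lambda\}$ connect all the variables, then
\begin{equation}\label{lmi}
U=\Big\{x:\ H+\sum_{i=1}^nV_i^\top x_iV_i\geqslant0\Big\}
\end{equation}
for constant matrices $H,V_1,\dots,V_n$ (Theorem \ref{main}). The hypotheses concern the order alone, yet $U$ is convex and semialgebraic. Nothing of the kind holds for the coordinatewise order of $\R^d$.

\medskip\noindent
This result belongs with the rigidity theorems for order isomorphisms that go back to Alexandrov \cite{alex} and Zeeman \cite{zee}; see \cite{mol,lgi}. The closest are those of Mori and \v Semrl \cite{ms}, who show that local order isomorphisms of operator domains are linear fractional, and of \v Semrl \cite{sem} on order embeddings of real matrix domains. They concern injective maps of one variable between matrices of the same size. The maps $x_{-i}\mapsto u[x_{-i}]^\sharp(\lambda)$ have several variables of arbitrary sizes and need not be injective in any of them. The representation theorems in several variables that we know of assume a functional calculus \cite{amy} or a compatibility between matrices of all sizes \cite{hm,ptd}. Here the sizes are fixed and no such structure is given.

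\medskip\noindent
Section \ref{sec2} introduces coupling and analyses two variables. Its main step shows that the efficient values of a coupled variable fill an open subset of an affine copy of a matrix space. Section \ref{sec3} passes to $n$ variables, first locally and then globally. Section \ref{seccor} treats efficient points, homogeneous functions and residuated maps. Only real matrices are considered.

\section{Individually quasi-Leontief functions of matrices}\label{sec2}

We write $\Sy_d$ for the real symmetric $d\times d$ matrices, which we also regard as quadratic forms. The relation $x\geqslant y$ (respectively $x\gg y$) means that $x-y$ is positive semidefinite (respectively definite), and $\Sy_d^+$, $\Sy_d^{++}$ are the corresponding cones. We set $\up(a)=\{x:x\geqslant a\}$, $[a,b]=\{x:a\leqslant x\leqslant b\}$ and $[n]=\{1,\dots,n\}$. The space $X=\prod_{i\in[n]}\Sy_{d_i}$ has the product order, and $\one=(I,\dots,I)$. A set is {\bf upward} if it contains $\up(a)$ whenever it contains $a$. The interior of an upward set $P$ is connected and contains $x+\eta\one$ for all $x\in P$ and $\eta>0$. A property is {\bf generic} if it holds outside the zero set of a nonzero polynomial.

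For a subspace $E\subset\R^d$, let $\Sy(E)$ be the set of $x\in\Sy_d$ with $\ran x\subset E$. A set $a+\Sy(E)$ is a {\bf flat} of direction $E$; it is order isomorphic to $\Sy_{\dim E}$. We write $x\gg_Ey$ if $x\geqslant y$ and $\ran(x-y)=E$. If $0\leqslant x\leqslant y$ then $\ran x\subset\ran y$, so a flat contains every matrix lying between two of its points. Inversion reverses the order of $\Sy_d^{++}$.

We shall use the shorted operator \cite{and}. If $L\in\Sy_N^+$ and $V$ is a $d\times N$ matrix of rank $d$, then $S(\xi)=\min\{v^\top Lv:Vv=\xi\}$ is a quadratic form and
\begin{equation}\label{short}
V^\top yV\leqslant L\iff y\leqslant S;\qquad S=(VL^{-1}V^\top)^{-1}\ \hbox{ if }L\gg0.
\end{equation}
From the theory of order isomorphisms we need only the following classical result, which is proved in this form in \cite{gm}; see also \cite{alex,mol,lgi}.

\begin{thm}\label{cone}
If $k\geqslant2$, every order automorphism of $\Sy_k^+$ is of the form $x\mapsto T^\top xT$ with $T$ invertible.
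\end{thm}

\subsection{Dual maps and coupled variables}

\begin{defn}
A non empty set $U\subset X$ is individually principal if each section $\{y\in\Sy_{d_i}:(x_{-i};y)\in U\}$ is either empty or of the form $\up(a)$. In the second case we write $a=U_i^\sharp(x_{-i})$. The maps $U_i^\sharp$ are the dual maps of $U$, and their domains are denoted by $D_i$.
\end{defn}

Let $X_i\subset\Sy_{d_i}$ be upward sets, for instance $\Sy_{d_i}$ or $\Sy_{d_i}^{++}$. A function $u:\prod_iX_i\to\Lambda$ is regular individually quasi-Leontief exactly when its non empty upper level sets $\{u\geqslant\lambda\}$ are individually principal. The dual maps are then $x_{-i}\mapsto u[x_{-i}]^\sharp(\lambda)$.

\begin{lem}\label{closed}
An individually principal set $U$ is upward and closed. Each $D_i$ is upward and each $U_i^\sharp$ reverses the order. Furthermore, $U_i^\sharp$ is continuous from above: if $z\in D_i$, $z'\geqslant z$ and $z'\to z$, then $U_i^\sharp(z')\to U_i^\sharp(z)$.
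\end{lem}
\pf Raising one variable at a time shows that $U$ is upward. Hence $D_i$ is upward and $U_i^\sharp$ reverses the order. If $x\in\overline U$, then $(x_1+\eta_1I,\dots,x_n+\eta_nI)\in U$ for all positive $\eta_1,\dots,\eta_n$. The sections being closed, we can let the $\eta_i$ tend to $0$ one after the other, so $x\in U$.

As $\eta$ decreases to $0$, $U_i^\sharp(z+\eta\one)$ increases to a limit $a\leqslant U_i^\sharp(z)$. Since $U$ is closed, $(z;a)\in U$, and therefore $a=U_i^\sharp(z)$. The last assertion follows from $z\leqslant z'\leqslant z+\eta\one$. \epf

Consequently every individually principal set is an upper level set of a regular individually quasi-Leontief function, namely $u(x)=\max\{t\in\R:x-t\one\in U\}$.

\medskip\noindent
For $U\subset\Sy_p\times\Sy_q$ we shall write the dual maps as $f:P\to\Sy_q$ and $g:Q\to\Sy_p$, so that
\[
\big[x\in P\hbox{ and }y\geqslant f(x)\big]\iff(x,y)\in U\iff\big[y\in Q\hbox{ and }x\geqslant g(y)\big].
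\]
Thus $(f,g)$ is an arbitrary Galois connection between upward sets of matrices. Put $C=g(Q)$, $C'=f(P)$, $x^\circ=g(f(x))$ and $y^\circ=f(g(y))$. The next lemma is standard.

\begin{lem}\label{galois}
For $x\in P$, $x^\circ$ is the largest element of $C$ below $x$, and $f(x^\circ)=f(x)$. The map $f$ is an order anti-isomorphism from $C$ onto $C'$ with inverse $g$. Any two elements of $C$ have an upper bound and a lower bound in $C$, and all their minimal upper bounds in $\Sy_p$ belong to $C$. The symmetric statements hold for $C'$.
\end{lem}
\pf From $(x,f(x))\in U$ we have $x^\circ\leqslant x$. If $g(y)\leqslant x$ then $y\geqslant f(x)$, hence $g(y)\leqslant x^\circ$. In particular $g\circ f$ is the identity on $C$. Likewise $f\circ g$ is the identity on $C'$, which gives $f(x^\circ)=f(x)$. If $x$ is an upper bound of $a,b\in C$ then so is $x^\circ$, and $x=x^\circ$ if $x$ is minimal. Lower bounds in $C$ are obtained by applying $g$ to upper bounds in $C'$. \epf

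In particular $C$ is a chain if and only if $C'$ is one, so the following relation is symmetric in $i$ and $j$.

\begin{defn}
Let $U$ be individually principal, $x\in U$ and $i\neq j$. The variables $i$ and $j$ are coupled at $x$ if $U_i^\sharp$ takes two incomparable values as the variable $j$ varies, the remaining ones being fixed at their values in $x$. The coupled pairs are the edges of a graph $\Gamma(x)$ on $[n]$. The set $U$ is linked if $n\geqslant2$ and $\Gamma(x)$ is connected for at least one $x\in U$.
\end{defn}

\begin{lem}\label{persist}
$(1)$ If $x\in U$ and $x'\geqslant x$ is close enough to $x$, then $\Gamma(x')\supset\Gamma(x)$.\\
$(2)$ In two variables, if the differential of $f$ at some interior point of $P$ is $\delta\mapsto-R^\top\delta R$ with $\rank R\geqslant2$, then the variables are coupled.
\end{lem}
\pf Incomparability is an open condition, so $(1)$ follows from continuity from above. In $(2)$, choose $\delta$ such that $R^\top\delta R$ is indefinite. Then $f(x+s\delta)-f(x)$ is indefinite for small $s\neq0$. \epf

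\begin{defn}
A read-once pencil is a map $L(x)=H+\sum_{i\in[n]}V_i^\top x_iV_i$, where $H\in\Sy_N$ and $V_i$ is a $d_i\times N$ matrix of rank $d_i$, such that $L(x)\gg0$ for some $x$. We set $U_L=\{x\in X:L(x)\geqslant0\}$.
\end{defn}

By convexity, the interior of $U_L$ is $\{x:L(x)\gg0\}$.

\begin{lem}\label{pencil}
The set $U=U_L$ is individually principal and, for $x\in U$,
\begin{equation}\label{dualpencil}
\xi^\top\big(x_i-U_i^\sharp(x_{-i})\big)\xi=\min\{v^\top L(x)v:V_iv=\xi\}.
\end{equation}
\end{lem}
\pf We have $(x_{-i};x_i-y)\in U$ if and only if $V_i^\top yV_i\leqslant L(x)$. Apply (\ref{short}). \epf

\begin{expl}[Linked and unlinked upper level sets]\label{ex}\quad\rm\\
$\boldsymbol{[1]}$ The least eigenvalue $\lambda_{\min}$ is quasi-Leontief on $\Sy_d$, since $\lambda_{\min}(x)\geqslant\lambda$ means $x\geqslant\lambda I$. By Lemma \ref{pencil}, $u(x)=\lambda_{\min}\big(H+\mathrm{diag}(x_1,\dots,x_n)\big)$ is regular individually quasi-Leontief for every symmetric $H$.

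\medskip\noindent
$\boldsymbol{[2]}$ Let $u(x,y)=\lambda_{\min}(xy)$ on $\Sy_d^{++}\times\Sy_d^{++}$, with $\Lambda=\R_{++}$. At the level $\lambda$ we have $f(x)=\lambda x^{-1}$. All upper level sets are linked if $d\geqslant2$.

\medskip\noindent
$\boldsymbol{[3]}$ Let all $d_i$ equal $d\geqslant2$, let $A$, $B$ be a partition of $[n]$ into non empty sets, and let $\psi$ be an increasing homeomorphism of $\R$. The function
\[
u(x)=\lambda_{\min}\Big(\sum_{i\in A}x_i\Big)+\psi\Big(\lambda_{\min}\Big(\sum_{i\in B}x_i\Big)\Big)
\]
is regular individually quasi-Leontief, and $\Gamma(x)$ is always the union of the complete graphs on $A$ and on $B$. Restricting to multiples of $I$ shows that the upper level sets need be neither convex nor semialgebraic. Every disconnected graph is contained in one of these graphs, so no disconnected pattern of couplings forces (\ref{lmi}).

\medskip\noindent
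$\boldsymbol{[4]}$ Replace $\Sy_d$ by the lattice $\R^d$, $d\geqslant2$, and let $u(x)=\min_{r\in[d]}\sum_i\psi_{ir}(x_{ir})$, where the $\psi_{ir}$ are arbitrary increasing homeomorphisms of $\R$. This function is regular individually quasi-Leontief and all its variables are coupled everywhere. On a lattice, then, coupling does not remove the functional parameters.
\end{expl}

\subsection{Minimal upper bounds and intervals}

Let $\Mub(a,b)$ be the set of minimal upper bounds of $a$ and $b$; it is an antichain. The first lemma follows from Stott's parametrization of this set \cite{stott}. We prove the part that we need.

\begin{lem}\label{mub}
If $a,b\in\Sy_d$ are incomparable and $(a-b)\zeta\neq0$, then $\zeta^\top m\zeta$ is unbounded above for $m\in\Mub(a,b)$.
\end{lem}
\pf Write $a-b=\sum_i\alpha_i^2-\sum_j\beta_j^2$ with linearly independent linear forms $\alpha_i,\beta_j$. Both sums are non empty. The matrix $m=b+\sum\alpha_i^2=a+\sum\beta_j^2$ is an upper bound. If $m'\leqslant m$ is another one, the range of $m-m'$ lies both in the span of the $\alpha_i$ and in that of the $\beta_j$. Hence $m'=m$, and $m\in\Mub(a,b)$.

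We can assume that $\alpha_1(\zeta)$ and $\beta_1(\zeta)$ are not both zero. Replacing $(\alpha_1,\beta_1)$ by $(\alpha_1\cosh\theta+\beta_1\sinh\theta,\ \alpha_1\sinh\theta+\beta_1\cosh\theta)$ gives another such decomposition of $a-b$, in which $\alpha_1(\zeta)^2$ is an unbounded function of $\theta\in\R$. \epf

\begin{lem}\label{rank}
If two non empty matrix intervals $[a,b]$ and $[a',b']$ are order isomorphic or anti-isomorphic, then $\rank(b-a)=\rank(b'-a')$.
\end{lem}
\pf The interval $[a,b]$ is anti-isomorphic to itself by $y\mapsto a+b-y$, and it is isomorphic to $[0,I]\subset\Sy_r$ with $r=\rank(b-a)$. Within $[0,I]$ we have $\ran y\subset\ran y'$ if and only if every nonzero element below $y$ has a nonzero common lower bound with $y'$. Inclusion of ranges is therefore determined by the order. So is $r$, which is the greatest length of a strictly increasing chain of ranges. \epf

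\subsection{Two coupled variables}

Throughout this section $U\subset\Sy_p\times\Sy_q$ is individually principal and its two variables are coupled, so that neither $C$ nor $C'$ is a chain. We first show that three suitably placed points of $C$ force an open part of a flat into $C$.

\begin{lem}\label{key}
Let $z_1,z_2,m\in C$ and let $E$ be a subspace. Assume that $z_1\gg_Ez_2$, that $m\in z_1+\Sy(E)$, and that $m$ is incomparable with both $z_1$ and $z_2$. Then $C$ contains every $x$ such that $x\gg_Ez_1$ and $x\gg_Em$.
\end{lem}
\pf The flat $z_1+\Sy(E)$ contains $x^\circ$, since $z_1\leqslant x^\circ\leqslant x$. An upper bound of two of its points which is minimal in the flat is also minimal in $\Sy_p$. We can therefore compute in the flat, identified with $\Sy_{\dim E}$.

Put $e=x-x^\circ\geqslant0$ and let $z\in\{z_1,z_2\}$. The map $y\mapsto(x-y)^{-1}$ is an order isomorphism from the downward set $\{y:y\ll x\}$ onto the positive definite cone. Hence $a=(x-z)^{-1}$ and $b=(x-m)^{-1}$ are incomparable, and for all $h\in\Mub(a,b)$ we have
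\[
x-h^{-1}\in\Mub(z,m)\subset C.
\]
By Lemma \ref{galois}, $x-h^{-1}\leqslant x^\circ$, that is $e\leqslant h^{-1}$. This gives $e^{1/2}he^{1/2}\leqslant I$ and so $ehe\leqslant e$. Thus, for $\zeta\in\ran e$, the numbers $\zeta^\top h\zeta$ are bounded above, and Lemma \ref{mub} yields $(a-b)e=0$.

Taking in turn $z=z_1$ and $z=z_2$ we obtain $\big((x-z_1)^{-1}-(x-z_2)^{-1}\big)e=0$. The first factor is positive definite. Therefore $e=0$ and $x=x^\circ\in C$. \epf

\begin{prop}\label{flat}
There are subspaces $E\subset\R^p$ and $E'\subset\R^q$ of the same dimension $k\geqslant2$ such that $C$ and $C'$ lie in flats of directions $E$ and $E'$ respectively, and are open and upward relative to these flats.
\end{prop}
\pf $(a)$ If $y_1,y_2\in C'$ are upper bounds of an incomparable pair $b,b'\in C'$, then by Lemma \ref{mub} some element of $\Mub(b,b')\subset C'$ is below neither of them. By minimality it is incomparable with both. Moreover, there is an incomparable pair of $C'$ above any given $y\in C'$. Indeed, after raising $y$ we can assume that it is an upper bound of an incomparable pair. It is then incomparable with some $y'\in C'$, and $\Mub(y,y')$ is an infinite antichain. Applying $g$ to these two facts we obtain:

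\medskip\noindent
$(*)$ {\it For all $z\in C$ there is $z_1\leqslant z$ in $C$ such that, for all $z_2\leqslant z_1$ in $C$, some $m\leqslant z$ in $C$ is incomparable with both $z_1$ and $z_2$.}

\medskip\noindent
$(b)$ For $a\in C$, the subspaces $\ran(a-z)$, with $z\in C$ and $z\leqslant a$, are directed by inclusion. Let $E(a)$ be the largest one. It increases with $a$, and $\dim E(a)\geqslant2$ because $(*)$ provides an incomparable pair below $a$. Choose $a_0\in C$ for which $E=E(a_0)$ has the smallest possible dimension $k$. We claim that
\begin{equation}\label{upflat}
\hbox{if } a\in C,\ E(a)=E,\ x\in a+\Sy(E)\hbox{ and }x\geqslant a,\hbox{ then }x\in C.
\end{equation}
By minimality, $E(z)=E$ for all $z\leqslant a$ in $C$. Choose $z\in C$ with $a\gg_Ez$, then $z_1$ as in $(*)$, then $z_2\in C$ with $z_1\gg_Ez_2$, and then $m$ as in $(*)$. These points lie in $a+\Sy(E)$ and below $z$. Lemma \ref{key} applies and proves (\ref{upflat}).

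In particular, $[z,z']\subset C$ whenever $z\leqslant z'\leqslant a_0$ in $C$. Define $a_0'$, $E'$ and $k'$ in the same way for $C'$.

\medskip\noindent
$(c)$ Let $a\in C$ be above both $a_0$ and $g(a_0')$, and put $E_1=E(a)\supset E$. Choose $z\leqslant a_0$ in $C$ with $a\gg_{E_1}z$, and $z'\in C$ with $z\gg_Ez'$. For $\xi\in E$, the matrix $m=z'+\xi\xi^\top$ belongs to $C$ by (\ref{upflat}). It is not above $z$, because $\rank(z-z')\geqslant2$, and it is not below $a$ if $\xi$ is large. It is then incomparable with both $a$ and $z$.

By Lemma \ref{key}, $C$ contains an interval $[x,x']$ with $x\geqslant a$ and $x'\gg_{E_1}x$. Since $f(x')\leqslant f(x)\leqslant a_0'$, the interval $[f(x'),f(x)]$ is contained in $C'$ by $(b)$. These two intervals are anti-isomorphic under $f$, and Lemma \ref{rank} gives
\[
\dim E_1=\rank\big(f(x)-f(x')\big)\leqslant k'.
\]
Every $c\in C$ is below such an $a$, so $k\leqslant\dim E(c)\leqslant k'$ for all $c\in C$. By symmetry $k=k'$, and therefore $E(c)=E(a)=E$.

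Since any two points of $C$ have an upper bound in $C$, the set $C$ lies in one flat of direction $E$. It is upward in that flat by (\ref{upflat}). It is open in it because each $c\in C$ satisfies $c\gg_Ez$ for some $z\in C$. The same holds for $C'$. \epf

The reduction of an interval to the cone by inversion, in the next proof, is a familiar device in the study of order isomorphisms of operator intervals.

\begin{prop}\label{two}
The map $f$ is analytic on $\inte P$. Furthermore:\\
$(1)$ for $x\in\inte P$, $\dd f(x)[\delta]=-R^\top\delta R$ for some $p\times q$ matrix $R$ of rank $k\geqslant2$;\\
$(2)$ on each segment of $\inte P$ with a direction $\xi\xi^\top$, every entry of $f$ is constant or linear fractional;\\
$(3)$ if $\mathcal N$ is an open neighbourhood of a boundary point of $P$, then $f$ is unbounded on $\mathcal N\cap\inte P$.
\end{prop}
\pf Let the columns of $J$ and $J'$ be bases of $E$ and $E'$. Given $x_0\in\inte P$, put $a=(x_0-\eta I)^\circ$ with $\eta>0$ small, so that $x_0\gg a$. For $x\gg a$, (\ref{short}) shows that the largest element of $a+\Sy(E)$ below $x$ is $a+J\tau(x)J^\top$, where
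\[
\tau(x)=\big(J^\top(x-a)^{-1}J\big)^{-1}\gg0.
\]
By Proposition \ref{flat} this element belongs to $C$ and is $x^\circ$.

Define $\varphi:\Sy_k^+\to\Sy_k^+$ by $f(a+J\tau J^\top)=f(a)-J'\varphi(\tau)J'^\top$, and fix $\beta\gg\tau(x_0)$. By Proposition \ref{flat}, $\varphi$ is an order isomorphism from $[0,\beta]$ onto $[0,\varphi(\beta)]$. By Lemma \ref{rank} it preserves rank, so it matches the invertible elements of these intervals. Hence
\[
\tau^{-1}-\beta^{-1}\longmapsto\varphi(\tau)^{-1}-\varphi(\beta)^{-1}\qquad(0\ll\tau\leqslant\beta)
\]
is an order automorphism of $\Sy_k^+$. By Theorem \ref{cone}, $\varphi(\tau)^{-1}=T^\top\tau^{-1}T+M$ with $T$ invertible and $M\in\Sy_k$. Setting $W=JT$ and using $f(x)=f(x^\circ)$, we obtain near $x_0$
\begin{equation}\label{local}
f(x)=f(a)-J'\big(W^\top(x-a)^{-1}W+M\big)^{-1}J'^\top.
\end{equation}
So $f$ is analytic. Differentiation gives $(1)$ with
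\[
R=(x-a)^{-1}W\big(W^\top(x-a)^{-1}W+M\big)^{-1}J'^\top .
\]
Applying the Sherman--Morrison formula twice in (\ref{local}) gives a number $\gamma$ and a vector $r$ such that $(1+\gamma s)\big(f(x+s\xi\xi^\top)-f(x)\big)=-s\,rr^\top$ for small $s$. By analyticity this holds on the whole segment, which proves $(2)$.

\medskip\noindent
For $(3)$, let $x^*\in\mathcal N$ be a boundary point of $P$ and assume that $f\leqslant y$ on $\mathcal N\cap\inte P$. Then $c=g(y)$ is below every point of $\mathcal N\cap\inte P$, hence below every point of $\mathcal N\cap\overline P$. Choose $z\in C$ with $c\gg_Ez$. The matrix $x^*-z\geqslant0$ is singular, since $x^*\notin\inte P$; let $\zeta\neq0$ be in its kernel. For every orthogonal $O$ close to $I$, the point $x=z+O(x^*-z)O^\top$ belongs to $\mathcal N\cap P$. Therefore $0\leqslant c-z\leqslant x-z$, and $(c-z)O\zeta=0$. The vectors $O\zeta$ span $\R^p$, so $c=z$, a contradiction. \epf

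\section{Linked upper level sets}\label{sec3}

We identify $Z=\prod_{j=2}^n\Sy_{d_j}$ with a space of block diagonal matrices of size $d=d_2+\dots+d_n$. A vector $\xi\in\R^d$ is {\bf pure} if it is supported in a single block. The matrices $\xi\xi^\top$, with $\xi$ pure, span $Z$. If a matrix $R$ has $d$ rows, $R_j$ denotes its block of rows of index $j$.

\subsection{The local form of a dual map}

The first lemma is an elementary case of the classical principle that separately rational functions are rational; see \cite{pal}.

\begin{lem}\label{rational}
Let $h$ be a real function on an open box of $\R^m$ which is constant or linear fractional on each segment parallel to an axis. Then $h$ agrees generically with a rational function.
\end{lem}
\pf We use induction on $m$, the case $m=1$ being clear. Write the variable as $(s,t)$ with $s\in\R$, fix three distinct values $s_1,s_2,s_3$, and put $h_i(t)=h(s_i,t)$. The $h_i$ are generically rational. If $h_2=h_3$ generically, then $h(\cdot,t)$ is constant for generic $t$ and we are done. Otherwise, invariance of the cross ratio gives
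\[
(h-h_1)(h_2-h_3)(s-s_2)(s_1-s_3)=(h-h_2)(h_1-h_3)(s-s_1)(s_2-s_3).
\]
The coefficient of $h$ in this equation is a nonzero rational function, as one sees at $s=s_1$. We can therefore solve for $h$. \epf

The next proof follows the pattern of Liouville's theorem on conformal maps and of its Jordan algebra version \cite{ber}: a solution is determined by its derivatives of order at most two. Our differentials need not be invertible, and the argument rests instead on the fact that a nonzero quadratic form has at most two linear factors.

\begin{prop}\label{liouville}
Let $F$ be an analytic map from a neighbourhood of $0$ in $Z$ to $\Sy_p$. Assume that:\\
$(1)$ for all $z$ and all pure $\xi$, $-\dd F(z)[\xi\xi^\top]$ is the square of a linear form;\\
$(2)$ $\dd F(0)[\delta]=-R^\top\delta R$, where $R$ is $d\times p$ and $\rank R_j\geqslant2$ for all $j$.\\
Then there is $G\in\Sy_d$ such that $F$ coincides near $0$ with
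\begin{equation}\label{model}
F_0(z)=F(0)-R^\top z(I+Gz)^{-1}R.
\end{equation}
\end{prop}
\pf For pure $\xi$, let $\ell_\xi$ be the linear form $v\mapsto\xi^\top Rv$ on $\R^p$. By $(2)$, if finitely many vectors $\xi$ are chosen generically in prescribed blocks, distinct or not, the forms $\ell_\xi$ are pairwise linearly independent. We shall use the following remark twice.

\medskip\noindent
$(\dagger)$ {\it Let $A(t)$ and $B(t)$ be analytic curves of squares of linear forms with $A(0)=B(0)=\ell^2\neq0$. If $A(t)-B(t)=t^mS+O(t^{m+1})$, then $\ell$ divides $S$.}

\medskip\noindent
Indeed, choose $v_0$ with $\ell(v_0)=1$ and put $\alpha_t(v)=v^\top A(t)v_0/(v_0^\top A(t)v_0)^{1/2}$. Then $\alpha_t$ is analytic near $t=0$, $\alpha_0=\ell$ and $A(t)=\alpha_t^2$. Likewise $B(t)=\beta_t^2$, and $(\dagger)$ follows from $A-B=(\alpha_t-\beta_t)(\alpha_t+\beta_t)$.

\medskip\noindent
We first construct $G$. Fix two blocks $j,l$, possibly equal. For $\xi$ in block $j$ and $\eta$ in block $l$, let $S_{\xi,\eta}=\dd^2F(0)[\xi\xi^\top,\eta\eta^\top]$. Apply $(\dagger)$ to $A(t)=-\dd F(t\eta\eta^\top)[\xi\xi^\top]$ and $B(t)=\ell_\xi^2$, and then again with $\xi$ and $\eta$ exchanged. For generic $(\xi,\eta)$ the quadratic form $S_{\xi,\eta}$ is divisible by the independent forms $\ell_\xi$ and $\ell_\eta$. Thus the rational function
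\[
\frac{S_{\xi,\eta}(v)}{2\,\ell_\xi(v)\,\ell_\eta(v)}
\]
of $(\xi,\eta,v)$ does not depend on $v$. In lowest terms, its denominator does not involve $v$ and divides $\ell_\xi(v)\ell_\eta(v)$. These two factors involve $v$, and they are irreducible polynomials, being bilinear forms of rank at least $2$. The denominator is therefore constant. By homogeneity the quotient is a bilinear form $\xi^\top G_{jl}\eta$. The symmetry of $\dd^2F(0)$ gives $G_{lj}=G_{jl}^\top$. Let $G$ be the matrix with blocks $G_{jl}$.

\medskip\noindent
Since $F_0(z)=F(0)-R^\top zR+R^\top zGzR+O(|z|^3)$, the maps $F$ and $F_0$ agree to the second order at $0$. Also
\begin{equation}\label{dmodel}
\dd F_0(z)[\delta]=-R(z)^\top\delta R(z),\qquad R(z)=(I+Gz)^{-1}R,
\end{equation}
so $F_0$ satisfies $(1)$. Assume that $F\neq F_0$ near $0$, and let $\Theta$ be the first nonzero derivative of $F-F_0$ at $0$. It is a symmetric $m$-linear map with $m\geqslant3$. Apply $(\dagger)$ to $-\dd F(tz)[\xi\xi^\top]$ and $-\dd F_0(tz)[\xi\xi^\top]$: if $\ell_\xi\neq0$, it divides $\Theta[\xi\xi^\top,z,\dots,z]$ for all $z$. By polarization it divides $\Theta[\xi\xi^\top,z_2,\dots,z_m]$ for all $z_2,\dots,z_m\in Z$.

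Hence, for generic $\xi_1,\dots,\xi_m$ in prescribed blocks, the quadratic form $\Theta[\xi_1\xi_1^\top,\dots,\xi_m\xi_m^\top]$ has $m\geqslant3$ pairwise independent linear factors, and so it vanishes. By continuity and multilinearity $\Theta=0$, a contradiction. \epf

\subsection{A characterization of linked upper level sets}

We begin with the case where $\Gamma(x)$ contains a spanning star.

\begin{prop}\label{star}
Let $U\subset X$ be individually principal, $n\geqslant2$. If at some point of $U$ one variable is coupled with all the others, then $U=U_L$ for a read-once pencil $L$ of size $N=d_1+\dots+d_n$.
\end{prop}
\pf Let that variable be the first one. Put $F=U_1^\sharp$ and $\Omega=\inte D_1\subset Z$.

\medskip\noindent
$(a)$ {\it The local formula.} By $(1)$ of Lemma \ref{persist}, the couplings hold on a non empty open subset of $\Omega$. There Proposition \ref{two} applies to $F$ in each block separately. Take coordinates on $Z$ with respect to a basis of matrices $\xi\xi^\top$, $\xi$ pure. By $(2)$ of Proposition \ref{two} and Lemma \ref{rational}, $F$ is analytic near some point of this open set. After a translation of $U$, that point is $0$. By $(1)$ of Proposition \ref{two} and Proposition \ref{liouville}, $F=F_0$ near $0$, with $F_0$ as in (\ref{model}).

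Let $\Delta(z)=\det(I+Gz)$, and let $\Omega_0$ be the connected component of $0$ in $\{\Delta\neq0\}$. Notice that $\Delta F_0$ is a polynomial map and that $\rank R_j(z)\geqslant2$ for generic $z$.

\medskip\noindent
$(b)$ {\it We have $\Omega_0\subset\Omega$ and $F=F_0$ on $\Omega_0$.} Let $\mathcal A$ be the interior of the set of $z\in D_1$ such that $\Delta(z)\neq0$ and $F(z)=F_0(z)$. It contains $0$. It is enough to show that if a product of open balls $B=\prod B_j$ on which $\Delta\neq0$ meets $\mathcal A$, then $B\subset\mathcal A$. Let $\prod B_j'\subset B\cap\mathcal A$ be a product of non empty open sets. We show that any one factor $B_j'$ can be replaced by $B_j$; doing so for each $j$ in turn gives $B\subset\mathcal A$.

For $w$ in a dense subset of $\prod_{l\neq j}B_l'$ there is $y\in B_j'$ with $\rank R_j(w;y)\geqslant2$. Fix such a $w$, and let $f=F(w;\cdot)$, with domain $P\supset B_j'$. By (\ref{dmodel}) and $(2)$ of Lemma \ref{persist}, Proposition \ref{two} applies to $f$. By analytic continuation, $\Delta(w;\cdot)f=(\Delta F_0)(w;\cdot)$ on the connected set $\inte P$. So $f=F_0(w;\cdot)$ on $B_j\cap\inte P$. As $F_0(w;\cdot)$ is continuous on $B_j$, $(3)$ of Proposition \ref{two} shows that $B_j$ contains no boundary point of $P$. Hence $B_j\subset\inte P$.

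Thus $F$ is defined and equal to $F_0$ on a dense subset of the open set $B_j\times\prod_{l\neq j}B_l'$. Each point of that open set is a limit of points of the dense subset both from below and from above. By Lemma \ref{closed}, it belongs to $D_1$ and satisfies $F=F_0$.

\medskip\noindent
$(c)$ {\it We have $\Omega=\Omega_0$.} Take coordinates on $Z$ with respect to a basis $(\xi_\alpha\xi_\alpha^\top)$ with $\xi_\alpha$ pure and $R^\top\xi_\alpha\neq0$. If $\Delta(z)\neq0$, then with $\gamma=\xi^\top(I+Gz)^{-1}G\xi$ and $r=R(z)^\top\xi$ we have
\begin{equation}\label{pole}
\Delta(z+s\xi\xi^\top)=(1+\gamma s)\Delta(z),\qquad F_0(z+s\xi\xi^\top)=F_0(z)-\frac{s}{1+\gamma s}\,rr^\top.
\end{equation}
Assume that $\Omega\neq\Omega_0$. Being connected, $\Omega$ contains a boundary point $z^*$ of $\Omega_0$, and $\Delta(z^*)=0$. Since $F$ reverses the order, it is bounded on a small open coordinate box $\mathcal N\subset\Omega$ around $z^*$. The nonzero polynomial $\Delta$ is affine in each coordinate, hence harmonic. By the minimum principle it takes a negative value in $\mathcal N$.

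Choose $z^+\in\mathcal N\cap\Omega_0$, so that $\Delta(z^+)>0$, and $z^-\in\mathcal N$ with $\Delta(z^-)<0$. Join them by changing the coordinates one at a time. Each vertex of this path is the image of $(z^+,z^-)$ under a surjective linear map. So, for a generic choice, every vertex $z$ satisfies $\Delta(z)\neq0$ and $R(z)^\top\xi_\alpha\neq0$ for all $\alpha$. Before the first zero of $\Delta$ the path stays in $\Omega_0$, where $F=F_0$. By (\ref{pole}), $F$ is unbounded as that zero is approached, a contradiction.

\medskip\noindent
$(d)$ {\it The pencil.} Since $\Omega$ is upward, $\det(I+tG)\neq0$ for all $t\geqslant0$, that is $G\geqslant0$. The set $\{z:I+G^{1/2}zG^{1/2}\gg0\}$ is convex, contains $0$, and is open and closed in $\{\Delta\neq0\}$. It is therefore $\Omega$. Put
\[
L(x_1,z)=\begin{pmatrix}x_1-F(0)&0\\0&I\end{pmatrix}+\begin{pmatrix}R&G^{1/2}\end{pmatrix}^\top z\begin{pmatrix}R&G^{1/2}\end{pmatrix}.
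\]
This is of the form $H+\sum_iV_i^\top x_iV_i$, and $L(x_1,0)\gg0$ for $x_1\gg F(0)$. For $z\in\Omega$ the lower right block is positive definite, and its Schur complement is $x_1-F_0(z)$. Hence $U$ and $\{L\geqslant0\}$ have the same points over $\Omega$.

Both sets are closed and upward. If $(x_1,z)$ belongs to either of them, then $z+\eta I\in\Omega$ for all $\eta>0$. For the second set this is because $I+G^{1/2}zG^{1/2}$ is positive semidefinite, and positive definite on $\ker G$. The two sets are therefore equal. Finally $V_i$ has rank $d_i$, for if $V_i^\top\xi=0$ with $\xi\neq0$, a section of $U$ would contain a whole line. \epf

For a read-once pencil $L$ and $x\in\inte U_L$, put $K_{ij}(x)=V_iL(x)^{-1}V_j^\top$.

\begin{lem}\label{green}
The variables $i\neq j$ are coupled at $x\in\inte U_L$ if and only if $\rank K_{ij}(x)\geqslant2$.
\end{lem}
\pf By (\ref{short}) and (\ref{dualpencil}), $U_i^\sharp(x_{-i})=x_i-K_{ii}(x)^{-1}$ on $\inte U_L$. Its differential in the variable $j$ is $\delta\mapsto-R^\top\delta R$ with $R=K_{ji}K_{ii}^{-1}$. If $\rank K_{ij}\geqslant2$, apply $(2)$ of Lemma \ref{persist}. Conversely, if the variables are coupled, the value of this differential at $\delta=I$ has rank at least $2$ by $(1)$ of Proposition \ref{two}. \epf

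\begin{thm}\label{main}
Let $X_i\subset\Sy_{d_i}$, $i\in[n]$, $n\geqslant2$, be upward sets. Let $U$ be a non empty upper level set of a regular individually quasi-Leontief function $u:\prod_iX_i\to\Lambda$. The following statements are equivalent:\\
$(1)$ $U$ is linked;\\
$(2)$ there is a read-once pencil $L(x)=H+\sum_iV_i^\top x_iV_i$ of size $d_1+\dots+d_n$ such that $U=U_L$ and such that, at some interior point of $U$, all the matrices $K_{ij}$, $i\neq j$, have rank at least $2$.
\end{thm}
\pf By Lemma \ref{green}, $(2)$ implies $(1)$. For the converse it is enough, by Proposition \ref{star} and Lemma \ref{green}, to find an interior point at which $\Gamma$ is complete.

Choose $x\in U$ such that $\Gamma(x)$ is connected and has as many edges as possible. By Lemma \ref{persist} we can replace $x$ by $x+\eta\one$, and so assume that $x\in\inte U$. If $\Gamma(x)$ is not complete, it has edges $ji$ and $il$ such that $j\neq l$ and $jl$ is not an edge. Fix all the variables other than $i,j,l$. By Proposition \ref{star} the resulting section is given by a read-once pencil. By Lemma \ref{green}, its matrices $K_{ji}$ and $K_{il}$ at $x$ have rank at least $2$.

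Replace $x_i$ by $x_i+\delta$, with $\delta\gg0$ small enough for all the edges to persist. By Woodbury's identity, $K_{jl}$ becomes
\begin{equation}\label{wood}
K_{jl}-K_{ji}\,\varepsilon\,K_{il},\qquad\varepsilon=(\delta^{-1}+K_{ii})^{-1},
\end{equation}
and $\varepsilon$ ranges over a non empty open subset of $\Sy_{d_i}$.

There is a symmetric matrix $\varepsilon_0$ with $\rank(K_{ji}\varepsilon_0K_{il})\geqslant2$. To see this, take a plane in the row space of $K_{ji}$ and a plane in the column space of $K_{il}$. Give them bases $(a_1,a_2)$ and $(b_1,b_2)$ which begin with the same basis of their intersection. The distinct vectors among these are linearly independent, so there is a symmetric $\varepsilon_0$ for which $(a_r^\top\varepsilon_0b_s)_{r,s}$ is the identity matrix.

It follows that some $2\times2$ minor of (\ref{wood}), as a polynomial in $\varepsilon$, has a nonzero quadratic part. It cannot vanish on an open set. For a suitable $\delta$ the variables $j$ and $l$ are therefore coupled, which contradicts the choice of $x$. \epf

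\noindent{\bf Remark.} If $U$ is not linked, the theorem still applies to its sections. For every $x\in U$ and every component of $\Gamma(x)$ with at least two vertices, the section of $U$ through $x$ in the variables of that component is given by a read-once pencil. Between components arbitrary functions can occur, by $[3]$ of Example \ref{ex}.

\subsection{Efficient points, homogeneous functions and residuated maps}\label{seccor}

As in \cite{blh}, a point $x$ is {\bf efficient} if it is a minimal element of $\{x':u(x')\geqslant u(x)\}$.

\begin{cor}
Let $u$ be as in Theorem \ref{main}. Each linked upper level set of $u$ is convex, and minimizing a linear cost on it is a semidefinite program. If $\{x':u(x')\geqslant u(x)\}$ is linked, with pencil $L$, then $x$ is efficient if and only if
\[
V_i\big(\ker L(x)\big)=\R^{d_i}\quad\hbox{for all }i\in[n].
\]
\end{cor}
\pf The first assertion is immediate from (\ref{lmi}). Since $U$ is upward, $x$ is minimal in $U$ if and only if $x_i=U_i^\sharp(x_{-i})$ for all $i$; this is \cite[Proposition 3.1.4]{blh}. By (\ref{dualpencil}), that equality says that every $\xi\in\R^{d_i}$ is of the form $V_iv$ with $v^\top L(x)v=0$, that is with $v\in\ker L(x)$. \epf

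On $\R^n_{++}$, homogeneity singles out the Leontief functions among the regular quasi-Leontief functions \cite[Proposition 2.3.7]{blh}. For linked matrix variables it singles out generalized eigenvalues.

\begin{cor}
Let $u:\prod_i\Sy_{d_i}^{++}\to\R_{++}$ be regular individually quasi-Leontief and positively homogeneous of degree one. If $\{u\geqslant1\}$ is linked, then there are a symmetric matrix $A$ and matrices $V_i$ such that
\[
u(x)=\inf\Big\{\sum_{i\in[n]}(V_iv)^\top x_i(V_iv):\ v^\top Av=1\Big\}.
\]
In particular $u$ is concave.
\end{cor}
\pf Write $\{u\geqslant1\}=U_L$ and put $A=-H$. For $t>0$, we have $u(x)\geqslant t$ if and only if $\sum_iV_i^\top x_iV_i\geqslant tA$. The left side is positive semidefinite, so this need only be tested on the vectors $v$ with $v^\top Av=1$. \epf

For two variables the classification needs no coupling hypothesis. It describes all the Galois connections between upward sets of real symmetric matrices.

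\begin{cor}
A set $U\subset\Sy_p\times\Sy_q$ is individually principal if and only if it has one of the following forms:\\
$(1)$ $U=U_L$ for a read-once pencil $L$;\\
$(2)$ $U=\{(x,y)\in P\times Q:\ u_2(y)\geqslant\theta(u_1(x))\}$, where $u_1$ and $u_2$ are quasi-Leontief functions from non empty upward sets $P$ and $Q$ onto totally ordered sets $\Lambda_1$ and $\Lambda_2$, and $\theta:\Lambda_1\to\Lambda_2$ is an order reversing bijection.
\end{cor}
\pf Sets of the first form are individually principal by Lemma \ref{pencil}. So are those of the second form, whose non empty sections are upper level sets of $u_1$ or $u_2$ at attained values. Conversely, if the variables are coupled then $(1)$ holds by Proposition \ref{star}. Otherwise $C$ and $C'$ are chains, and Lemma \ref{galois} gives $(2)$ with $u_1(x)=x^\circ$, $u_2(y)=y^\circ$ and $\theta=f_{|C}$. \epf

A map $\phi:\Sy_p\to\Sy_q$ is {\bf residuated} if there is a map $\psi:\Sy_q\to\Sy_p$ such that $\phi(x)\leqslant y$ is equivalent to $x\leqslant\psi(y)$. Order isomorphisms are residuated. The last result therefore extends the description of the order automorphisms of $\Sy_p$, which for $p=2$ is the Alexandrov--Zeeman theorem in three dimensional space-time, to maps that are not assumed to be injective or surjective.

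\begin{cor}
If the image of a residuated map $\phi:\Sy_p\to\Sy_q$ is not a chain, then $p=q$ and $\phi(x)=T^\top xT+\phi(0)$ with $T$ invertible.
\end{cor}
\pf The set $U=\{(x,y):\phi(-x)\leqslant y\}$ is individually principal and linked, so $U=U_L$. None of its sections is empty. If $V_2v=0$ and $V_1v\neq0$, then for large $t$ we would have $v^\top L(-tI,y)v<0$ for all $y$, which gives an empty section. By symmetry $\ker V_1=\ker V_2$. Hence $p=q$ and $V_1=TV_2$ with $T$ invertible. Then $L(x,y)=L(0,T^\top xT+y)$, so $\phi(-x)\leqslant y$ if and only if $\phi(0)-T^\top xT\leqslant y$. \epf

\end{document}
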